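# The Optimal Rate of Convergence of Decomposition Algorithms for Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider algorithms that minimize the sum of $\frac12\|x\|^2$ and $m\ge2$ convex functions on $R^n$ by solving one subproblem per function at each iteration. A subproblem minimizes its function plus an arbitrary convex term, and reveals the solution together with all local information about the function there. Suppose that the $m$ gradients have Lipschitz constants with sum at most $\kappa$, and that $\nu=\min\{n,\sqrt\kappa\}\ge100$. We prove that for every deterministic algorithm of this kind there is a single problem on which the relative error is at least $10^{-4}\exp(-1700k/\nu)$ at every iteration $k$. The exponent is optimal up to an absolute constant. For randomized algorithms restricted to proximal subproblems and first-order information, and for $\nu$ above an absolute constant, we obtain the same exponent up to a factor of order $\ln\nu$.

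**Key Words** Decomposition, parallel algorithm, convex programming, rate of convergence, complexity lower bound.

**Abbreviated Title** Optimal rate of decomposition algorithms

## 1. Introduction

Many parallel algorithms have been designed for the convex programming problem

$$\text{minimize}\quad F(x)=f_0(x)+\sum_{i=1}^m f_i(x)\quad\text{over}\quad x\in R^n,\tag{1.1}$$

where $f_0$ is strongly convex and $f_1,\dots,f_m$ are convex. In the algorithm of Fukushima, Haddou, Nguyen, Strodiot and Sugimoto [7], as in those of Han and Lou [8] and Tseng [14], the $i$th processor repeatedly solves a subproblem

$$\text{minimize}\quad f_i(z)+y^Tz+\frac1{2\lambda}\|z-x\|^2\quad\text{over}\quad z\in R^n.\tag{1.2}$$

The experiments in [7] show roughly linear convergence, and suggest that adapting $\lambda$ to the observed progress makes it faster. One can go much further in this direction. The quadratic term may be replaced by a variable metric or by a model of the other functions, all past solutions may be stored, and the processors may return second derivatives, as in [9]. This raises the question of how fast a decomposition algorithm can be made to converge.

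In this paper we answer the question, up to absolute constants, for deterministic algorithms. Let $f_0=\frac12\|\cdot\|^2$ and $m\ge2$, let the Lipschitz constants of $\nabla f_1,\dots,\nabla f_m$ have sum at most $\kappa$, and suppose that

$$\nu=\min\{n,\sqrt\kappa\}$$

is at least 100. At each iteration we allow processor $i$ to minimize $f_i+\psi$ for one arbitrary convex function $\psi$, and to report everything about $f_i$ that is local to the minimizer. We show that the number of iterations needed to guarantee relative error $\varepsilon\le\kappa^{-2}$ is of exact order $\nu\ln(1/\varepsilon)$. This number is already achieved by classical methods that only evaluate the functions and their gradients. Moreover, one problem realizes the lower bound at all iterations, so no such algorithm converges superlinearly on the whole class. For randomized algorithms that use subproblems like (1.2) and first-order information, we prove a lower bound that is weaker by a factor of order $\ln\nu$.

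Earlier lower bounds are of two kinds. Woodworth and Srebro [15] treat proximal subproblems, and Arjevani and Shamir [1] treat a wide class of local computations under a linear span assumption. Both obtain bounds of order $\sqrt\kappa\ln(1/\varepsilon)$, but in a dimension that grows with the number of iterations. These results therefore do not restrict the asymptotic rate on any finite-dimensional problem.

Bounds of the second kind hold in a fixed dimension, but concern oracles that answer at a point specified by the algorithm [3, 11, 16]. In that setting Nemirovsky and Yudin [11] proved a bound of order $n\ln(1/\varepsilon)$ for nonsmooth functions, and one of order $(\nu/\ln\nu)\ln(1/\varepsilon)$ for smooth strongly convex functions. Such bounds do not carry over to decomposition, because a single subproblem minimizes any one hard function exactly. Our deterministic bound holds in a fixed dimension, allows arbitrary convex subproblems, and has no logarithmic loss.

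The proof answers the subproblems as if a certain candidate were the primal-dual solution, and moves the candidate after each answer. Moving orthogonally to earlier answers is standard [11, 15], but there are only $n$ such directions. The main task is to use directions again after the scale has decreased by only a constant factor. Our tool for this is an interpolation lemma that gives every possible answer a margin growing with its distance from the candidate. We also use the reduction of smooth to nonsmooth interpolation in [13] (see [5] for lower bounds based on interpolation), and the device of freezing nearly tight constraints from discrepancy theory [10]. The randomized bound nests hard problems at decreasing scales, in the manner of [11], and adapts the conditioning argument for random matrices in [2].

Section 2 describes the algorithms and recalls the upper bound. Sections 3 and 4 contain the deterministic and randomized lower bounds. Section 5 treats two special cases.

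## 2. Basic Algorithm

We write $B(c,r)$ for the closed Euclidean ball with center $c$ and radius $r$, and put $B(r)=B(0,r)$ and $(t)_+=\max\{t,0\}$.

For $m\ge2$ and $\kappa\ge1$, let $\mathcal Q(n,m,\kappa)$ be the class of problems (1.1) in which $f_0=\frac12\|\cdot\|^2$, each $f_i$ with $i\ge1$ is convex with an $L_i$-Lipschitz gradient, and $L_1+\dots+L_m\le\kappa$. The unique solution is denoted by $x^*$. A lower bound for this class also holds for the larger class studied in [7].

The *germ* of $f$ at $z$ is the class of functions that agree with $f$ on some neighborhood of $z$. It determines the value, the gradient, and any higher or generalized derivative of $f$ at $z$.

**Algorithm 1.**

Step 1. Choose $x^0\in R^n$ and set $k:=1$.

Step 2. For $i=1,\dots,m$, choose a closed proper convex function $\psi$. Processor $i$ solves

$$\text{minimize}\quad f_i(z)+\psi(z)\quad\text{over}\quad z\in R^n,\tag{2.1}$$

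and reports the solution $z$ and the germ of $f_i$ at $z$.

Step 3. Choose $x^k\in R^n$. Set $k:=k+1$ and go to Step 2.

A *deterministic decomposition algorithm* is an instance of Algorithm 1 in which each choice is a function of $n,m,\kappa$ and the earlier reports. These may include reports from the current iteration, so sequential sweeps are covered as well as parallel ones. If (2.1) has no solution, the processor says so. If it has several, one is selected by a fixed rule depending on $f_i$ and $\psi$.

A linear $\psi$ gives Lagrangian decomposition. A quadratic $\psi$ gives (1.2) and the subproblems of Douglas–Rachford splitting [6]. The indicator function of a point evaluates $f_i$ at that point, and this choice yields the following known bound.

**Theorem 2.1** *There is a deterministic decomposition algorithm such that, on every problem in $\mathcal Q(n,m,\kappa)$,*

$$\|x^k-x^*\|\le2(\kappa+1)^{3/2}\exp\Big(-\frac k{5\nu}\Big)\|x^*\|,\qquad k=0,1,\dots$$

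**Proof** We have $F(x)-F(x^*)\ge\frac12\|x-x^*\|^2$. If $\nu=\sqrt\kappa$, use Nesterov's method from the origin, for which [4, Theorem 3.18]

$$F(x^k)-F(x^*)\le\tfrac12(\kappa+2)\exp\big(-k/\sqrt{\kappa+1}\big)\|x^*\|^2.$$

If $\nu=n$, put $r=\|\nabla F(0)\|$, so that $\|x^*\|\le r\le(\kappa+1)\|x^*\|$. The center of gravity method on $B(r)$ starts at the origin. After $k$ evaluations, its error in $F$ is at most $(1-1/\mathrm e)^{k/n}$ times the oscillation of $F$ on $B(r)$ [4, Theorem 2.1]. This oscillation is at most $2(\kappa+1)r^2$. In both cases the assertion follows. $\square$

## 3. Lower Bound for Deterministic Algorithms

Throughout this section we assume $\nu\ge100$, fix a deterministic decomposition algorithm, and take $f_3=\dots=f_m=0$. We put

$$K=\lfloor\nu/100\rfloor,\quad T=2K,\quad\tau=\frac1{56K},\quad\gamma=10^{-3},\quad\theta=\frac\gamma4,\quad\sigma_\ell=\theta^\ell,\quad s_\ell=\frac{\tau\sigma_\ell^2}2 .$$

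For triples $e=(\xi_e,\eta_e,\zeta_e)\in R^n\times R^n\times R$, define

$$l_e(u)=\zeta_e+\eta_e^T(u-\xi_e),\qquad D(e,e')=\zeta_e-l_{e'}(\xi_e).$$

We say that $e$ *touches* a convex function $\varphi$ if $l_e\le\varphi$ and $\varphi(\xi_e)=\zeta_e$. A set $E$ of triples is *consistent* if $D(e,e')\ge0$ for all $e,e'\in E$. The triples touching one function form a consistent set. Conversely, all members of a consistent set $E$ touch $\sup_{e\in E}l_e$.

With a closed proper convex function $\varphi$ we associate

$$f_\varphi(x)=\frac12\|x\|^2+\frac1\tau\min_u\Big\{\varphi(u)+\frac1{2\tau}\|x-u\|^2\Big\}.$$

We use the standard properties of proximal mappings [12, Section 31]. The function $f_\varphi$ is strongly convex with modulus 1, and its gradient is $(1+\tau^{-2})$-Lipschitz. For each $x$ there is exactly one triple $e=e_\varphi(x)$ that touches $\varphi$ and satisfies $\xi_e+\tau\eta_e=x$. It depends continuously on $x$, and

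$$f_\varphi(x)=\tfrac12\|x\|^2+\zeta_e/\tau+\tfrac12\|\eta_e\|^2,\qquad\nabla f_\varphi(x)=x+\eta_e/\tau.\tag{3.1}$$

Consequently, if $f_i=f_{\varphi_i}$ and $p^i$ touches $\varphi_i$ for $i=1,2$, then $x$ solves (1.1) whenever

$$\xi_{p^1}+\tau\eta_{p^1}=\xi_{p^2}+\tau\eta_{p^2}=x,\qquad\eta_{p^1}+\eta_{p^2}+3\tau x=0.\tag{3.2}$$

Since $\psi$ is arbitrary, we cannot control where the solution of a subproblem lies. The following lemma controls all possible solutions at once.

**Lemma 3.1** *Let $\bar p$ and $p$ be triples, and let $\Omega\subset B(\sigma)$ be a closed convex set containing 0, with support function $N$. For each triple $e$, put $a_e=\xi_e-\xi_{\bar p}$ and $b_e=\eta_e-\eta_{\bar p}$, and define the slack of $e$ as*

$$\min\big\{D(e,p)-(N(a_e)-2\sigma^2)_+,\ \ D(p,e)-(N(b_e)-2\sigma^2)_+\big\}.$$

*Suppose that $N(a_p)\le\sigma^2$ and $N(b_p)\le\sigma^2$, and let $E$ be a consistent set whose members have nonnegative slack. Then there is a closed proper convex function $\varphi$, touched by $p$ and by all members of $E$, such that every triple touching $\varphi$ has nonnegative slack.*

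**Proof** Define

$$\varphi_0(u)=l_p(u)+(N(u-\xi_{\bar p})-2\sigma^2)_+,\qquad\varphi=\max\Big\{\varphi_0,\ \sup_{e\in E}l_e\Big\}.$$

For $e\in E$, nonnegative slack gives $\varphi_0(\xi_e)\le\zeta_e$ and $l_e(\xi_p)\le\zeta_p$. Also $\varphi_0(\xi_p)=\zeta_p$. Hence $p$ and all members of $E$ touch $\varphi$.

For every triple $e$ and every vector $w$, we have

$$l_e(\xi_p+w)=\zeta_p+\eta_{\bar p}^Tw+b_e^Tw-D(p,e).\tag{3.3}$$

If $w\in\Omega$, then $N(a_p+w)\le2\sigma^2$, so that $\varphi_0(\xi_p+w)=l_p(\xi_p+w)$. Applying (3.3) to $p$ and to the members of $E$, we obtain

$$\varphi(\xi_p+w)\le\zeta_p+\eta_{\bar p}^Tw+2\sigma^2,\qquad w\in\Omega.\tag{3.4}$$

Now let $e$ be any triple touching $\varphi$. The inequality $\varphi(\xi_e)\ge\varphi_0(\xi_e)$ says that $D(e,p)\ge(N(a_e)-2\sigma^2)_+$. Since $l_e\le\varphi$, relations (3.3) and (3.4) give $D(p,e)\ge N(b_e)-2\sigma^2$. Finally $D(p,e)\ge0$, because both triples touch $\varphi$. $\square$

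We now generate the reports in phases $\ell=0,1,\dots$. Phase $\ell$ consists of $T$ turns and answers iterations $\ell K+1,\dots,(\ell+1)K$. Odd turns belong to processor 1 and even turns to processor 2.

A phase starts from a candidate $(\bar x,\bar p^1,\bar p^2)$ satisfying (3.2). After $t$ turns, the triple $\bar p^i=(\bar\xi^i,\bar\eta^i,\bar\zeta^i)$ has been moved by *displacements* $X_t^i,Y_t^i$ to

$$p_t^i=\big(\bar\xi^i+X_t^i,\ \ \bar\eta^i+Y_t^i,\ \ \bar\zeta^i+(\bar\eta^i)^TX_t^i+G_t^i\big),\qquad G_t^i=\tfrac12(X_t^i)^TY_t^i.$$

For a triple $e$ of processor $i$, the vectors $a_e$ and $b_e$ always refer to the current $\bar p^i$. Direct expansion gives

$$D(e,p_t^i)=D(e,\bar p^i)+G_t^i-a_e^TY_t^i,\qquad D(p_t^i,e)=D(\bar p^i,e)+G_t^i-b_e^TX_t^i.\tag{3.5}$$

Each phase also has a set $\Omega_\ell\subset B(\sigma_\ell)$, with support function $N_\ell$. We put

$$\Omega_{\ell,t}=\{w\in\Omega_\ell\mid\ |w^TX_s^i|\le\sigma_\ell^2,\ |w^TY_s^i|\le\sigma_\ell^2\ \text{ for } i=1,2\text{ and }s\le t\}.$$

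Finally, let $\omega_t=1-7\tau(t-1)$ for $1\le t<T$, and let $\omega_T=1/3$. Note that $3/4\le\omega_t\le1$ for $t<T$.

**Algorithm 2.**

Step 1. Set $\bar x:=0$, $\bar p^1:=\bar p^2:=(0,0,0)$, $E^1:=E^2:=\emptyset$, $\Omega_0:=B(1)$ and $\ell:=0$.

Step 2. Set $X_0^i:=Y_0^i:=0$ for $i=1,2$, and set $t:=1$.

Step 3. Let $i$ be the processor of turn $t$. Apply Lemma 3.1 to $\bar p^i$, $p_{t-1}^i$, $\Omega_{\ell,t-1}$, $\sigma_\ell$ and $E^i$ to obtain $\varphi$. Answer the next subproblem of processor $i$ as if $f_i=f_\varphi$, and let $z$ be its solution. Call $e_\varphi(z)$ a *record*. Add to $E^i$ the triples $e_\varphi(z')$ for all $z'\in B(z,\varrho)$, where $\varrho>0$ is specified below.

Step 4. Choose a unit vector $v_t$ orthogonal to $v_1,\dots,v_{t-1}$, as in Lemma 3.4 below. With $d_t=\sigma_\ell\sqrt{\omega_t}\,v_t$ and $i'=3-i$, set

$$\begin{aligned}X_t^i&:=X_{t-1}^i+(1-\tau)d_t,&Y_t^i&:=Y_{t-1}^i+d_t,\\X_t^{i'}&:=X_{t-1}^{i'}+(1+\tau+3\tau^2)d_t,\quad&Y_t^{i'}&:=Y_{t-1}^{i'}-(1+3\tau)d_t.\end{aligned}$$

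(**comment:** $\bar x+d_1+\dots+d_t$, $p_t^1$ and $p_t^2$ satisfy (3.2).)

Step 5. If $t<T$, set $t:=t+1$ and go to Step 3. Otherwise set

$$\bar x:=\bar x+d_1+\dots+d_T,\qquad\bar p^i:=p_T^i\ \ (i=1,2),\qquad\Omega_{\ell+1}:=B(\sigma_{\ell+1})\cap\gamma\Omega_{\ell,T}.$$

Then set $\ell:=\ell+1$ and go to Step 2.

Each displacement is a sum of at most $T$ orthogonal vectors of length at most $2\sigma_\ell$. Hence every candidate triple $p$ satisfies $\|\xi_p\|,\|\eta_p\|\le4\sqrt T$, and the candidates converge as $\ell\to\infty$.

In Step 3 we take $\varrho$ so small that the slacks of $e_\varphi(z')$ and $e_\varphi(z)$ differ by at most $s_\ell$, for all data in Lemma 3.1 with $\sigma\le1$ and $\|\xi_p\|,\|\eta_p\|\le4\sqrt T$. This is possible because $e_\varphi$ is continuous, $N$ is 1-Lipschitz, and $\zeta_p$ cancels in the differences of $D$.

A new record may have zero slack. The next lemma shows that the following moves give it positive slack, although each move favors one processor at the expense of the other.

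**Lemma 3.2** *In phase $\ell$, all $G_t^1$ and $G_t^2$ are at least $-\sigma_\ell^2$. If turn $t$ belongs to processor $i$, then*

$$G_T^i-G_{t-1}^i\ge\sigma_\ell^2/10,$$

*and $G_{t'-1}^i-G_{t-1}^i\ge s_\ell$ for every later turn $t'$ of processor $i$ in the phase.*

**Proof** By orthogonality, turn $t$ changes $2G^i/\sigma_\ell^2$ by $(1-\tau)\omega_t$ if it belongs to processor $i$. Otherwise it changes this quantity by $-(1+3\tau)(1+\tau+3\tau^2)\omega_t\ge-(1+5\tau)\omega_t$.

Thus a turn $t$ of processor $i$ and the next turn together contribute at least $\omega_t-\omega_{t+1}-6\tau$. This equals $\tau$ if $t+1<T$, and exceeds $1/5$ if $t+1=T$. Turn $T$ alone contributes more than $1/5$ for processor 2. Summation gives the two difference bounds. It also gives $G_t^1\ge0$ and $G_t^2\ge G_1^2\ge-\sigma_\ell^2$. $\square$

The sets $\Omega_\ell$ are subject to more and more constraints. Nevertheless they remain thick on a large subspace.

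**Lemma 3.3** *At the start of phase $\ell$ there is a subspace $W_\ell$ of codimension at most $3K$ such that $W_\ell\cap B(\sigma_\ell)\subset\Omega_\ell$.*

**Proof** For each $j<\ell$, put $g=\ell-j$ and select the four displacements of phase $j$ at every turn divisible by $4^g$. At most $\sum_{g\ge1}4T4^{-g}\le3K$ vectors are selected. Let $W_\ell$ be their orthogonal complement, and let $w\in W_\ell\cap B(\sigma_\ell)$.

Any displacement $Z$ of phase $j$ differs from a selected one, or from zero, by fewer than $4^g$ orthogonal vectors of length at most $2\sigma_j$. Therefore

$$|w^TZ|\le2^{g+1}\sigma_\ell\sigma_j\le(4\theta)^g\sigma_j^2=\gamma^g\sigma_j^2 .$$

We also have $\|w\|\le\gamma^g\sigma_j$. By Step 5, these inequalities for all $j<\ell$ imply $w\in\Omega_\ell$. $\square$

We cannot move orthogonally to all old records, so we only limit our effect on them. In phase $\ell$, for a record $e$ of processor $i$ from phase $j<\ell$, put

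$$\alpha_e=2^{\ell-j}\big(N_\ell(a_e)+\sigma_\ell^2\big),\qquad\beta_e=2^{\ell-j}\big(N_\ell(b_e)+\sigma_\ell^2\big).$$

We call $a_e^TY_t^i/\alpha_e$ and $b_e^TX_t^i/\beta_e$ the *loads* of $e$ after turn $t$.

**Lemma 3.4** *In phase $\ell$, the unit vectors $v_t\in W_\ell$ can be chosen successively so that all loads stay in $[-2,2]$ and $v_t$ is orthogonal to*

(a) *$v_1,\dots,v_{t-1}$;*

(b) *$a_e$ and $b_e$, for the records $e$ of turns $1,\dots,t$ of this phase;*

(c) *$x^k-\bar x$, for all $k\ge0$ with $\lceil k/K\rceil=\ell$.*

**Proof** The points $x^k$ in (c) are determined before the phase starts. By Lemma 3.3, the projection of any vector $a$ onto $W_\ell$ has norm at most $N_\ell(a)/\sigma_\ell$. Hence choosing $v_t=v\in W_\ell$ changes a load $u$ from phase $j$ to $u+c^Tv$, for a vector $c$ with $\|c\|\le2^{1-(\ell-j)}$. Each earlier phase has $4K$ loads. Summing over all loads, we get $\sum\|c\|^2\le16K/3\le n/2$.

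Assume inductively that $\sum u^2\le t-1$ and that all $|u|\le2$. Then at most $2K$ loads satisfy $|u|\ge1$. Let $V$ be the subspace of $W_\ell$ orthogonal to the vectors $c$ of these loads and to the vectors in (a), (b) and (c). Its codimension is at most $3K+2K+2K+4K+K\le n/2$.

Averaging over an orthonormal basis of $V$, we find a unit vector $v\in V$ with $\sum(c^Tv)^2\le1$. Replacing $v$ by $-v$ if necessary, we have $\sum u\,c^Tv\le0$. Then $\sum(u+c^Tv)^2\le t$. Loads with $|u|\ge1$ do not change, and the others change by at most 1. This completes the induction. $\square$

**Lemma 3.5** *The hypotheses of Lemma 3.1 hold at every execution of Step 3.*

**Proof** The bounds on $N(a_p)$ and $N(b_p)$ follow from the definition of $\Omega_{\ell,t-1}$. The set $E^i$ is consistent, because its members all touch the function $\varphi$ used at the previous turn of processor $i$, if any. By the choice of $\varrho$, it remains to show that a record from phase $j$ has slack at least $s_j$ at each later turn of its processor.

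We prove this by induction, together with the following assertion. At the start of phase $\ell$, each record $e$ of processor $i$ from a phase $j<\ell$ satisfies

$$D(e,\bar p^i)\ge s_j+4\alpha_e,\qquad D(\bar p^i,e)\ge s_j+4\beta_e.\tag{3.6}$$

For $\ell=0$ the assertion is empty. Suppose that it holds for $\ell$, and write $\sigma=\sigma_\ell$. We give the estimates for $D(e,\cdot)$. Those for $D(\cdot,e)$ are the same, with $b_e,\beta_e$ in place of $a_e,\alpha_e$ and with $X$ and $Y$ interchanged.

Let $e$ be a record from phase $j<\ell$. By (3.5) and Lemmas 3.2 and 3.4,

$$D(e,p_t^i)\ge s_j+4\alpha_e-\sigma^2-2\alpha_e\ge s_j+\alpha_e,\qquad0\le t\le T.\tag{3.7}$$

Since $\alpha_e\ge N_\ell(a_e)$ and $\Omega_{\ell,t}\subset\Omega_\ell$, this gives the required slack.

Now let $e$ be the record of turn $t$ of the current phase. By Lemma 3.1, its slack at that turn is nonnegative. By (3.5) and Lemma 3.4(b), the later changes of $D(e,p^i)$ within the phase equal those of $G^i$. The sets $\Omega_{\ell,t}$ decrease with $t$. Hence Lemma 3.2 gives slack at least $s_\ell$ at the later turns of processor $i$. Writing $N'$ for the support function of $\Omega_{\ell,T}$, it also gives

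$$D(e,p_T^i)\ge(N'(a_e)-2\sigma^2)_++\sigma^2/10.\tag{3.8}$$

It remains to verify (3.6) for the next phase, in which $a_e$ becomes $a_e-X_T^i$. Since $N_{\ell+1}\le\gamma N'$, $N'(-X_T^i)\le\sigma^2$ and $\sigma_{\ell+1}^2\le\gamma\sigma^2$, the new value $\alpha_e^+$ for a record from phase $j\le\ell$ satisfies

$$4\alpha_e^+\le16\gamma\,2^{\ell-j}\big(N'(a_e)+\sigma^2\big).$$

If $j<\ell$, the right-hand side is at most $\alpha_e$, and (3.6) follows from (3.7). If $j=\ell$, it is at most $(N'(a_e)-2\sigma^2)_++48\gamma\sigma^2$. Then (3.6) follows from (3.8), because $48\gamma+\tau/2<1/10$. $\square$

We can now prove the main result.

**Theorem 3.6** *Let $m\ge2$ and $\nu=\min\{n,\sqrt\kappa\}\ge100$. For every deterministic decomposition algorithm there is a problem in $\mathcal Q(n,m,\kappa)$, with $x^*\ne0$, on which*

$$\|x^k-x^*\|\ge10^{-4}\exp\Big(-\frac{1700\,k}\nu\Big)\|x^*\|\qquad\text{for all }k\ge0.\tag{3.9}$$

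**Proof** By Lemma 3.5, Algorithm 2 runs forever. Let $(x^*,p_*^1,p_*^2)$ be the limit of the candidates. It satisfies (3.2). Let $E_*^i$ consist of $p_*^i$ and all triples ever added to $E^i$. Each added triple has nonnegative slack at all later turns of processor $i$. Passing to the limit shows that $E_*^i$ is consistent. Define

$$\varphi_i=\sup_{e\in E_*^i}l_e,\qquad f_i=f_{\varphi_i},\qquad i=1,2.$$

Since $2(1+\tau^{-2})\le10^4K^2\le\kappa$, the resulting problem belongs to $\mathcal Q(n,m,\kappa)$. Its solution is $x^*$.

Consider any execution of Step 3. All triples added there touch $\varphi_i$, so (3.1) shows that $f_i=f_\varphi$ on $B(z,\varrho)$. Thus $f_i$ has the reported germ. Moreover $z$ is a local minimizer, and hence the unique minimizer, of the strongly convex function $f_i+\psi$. By induction, the algorithm applied to this problem receives exactly the reports generated by Algorithm 2.

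Let $\bar x_\ell$ be the value of $\bar x$ at the start of phase $\ell$, and put $\Lambda=(\sum_t\omega_t)^{1/2}$. Then $\|\bar x_{\ell+1}-\bar x_\ell\|=\Lambda\theta^\ell$, so that $0<\|x^*\|\le\Lambda/(1-\theta)$. Let $\ell=\lceil k/K\rceil$. Lemma 3.4(c) gives $\|x^k-\bar x_{\ell+1}\|\ge\Lambda\theta^\ell$. Hence

$$\|x^k-x^*\|\ge\Lambda\theta^\ell-\frac{\Lambda\theta^{\ell+1}}{1-\theta}\ge(1-2\theta)\,\theta^{1+k/K}\|x^*\|.$$

Since $\theta=1/4000$ and $K\ge\nu/200$, this implies (3.9). $\square$

**Corollary 3.7** *Let $m\ge2$, $\nu\ge100$ and $0<\varepsilon\le\kappa^{-2}$. The least $k$ for which a deterministic decomposition algorithm can guarantee $\|x^k-x^*\|\le\varepsilon\|x^*\|$ on $\mathcal Q(n,m,\kappa)$ satisfies*

$$\frac\nu{3400}\ln\frac1\varepsilon\ \le\ k\ \le\ 10\,\nu\ln\frac1\varepsilon .$$

**Proof** We have $\varepsilon\le10^{-8}$ and $2(\kappa+1)^{3/2}\le1/(40\varepsilon)$. Apply Theorems 3.6 and 2.1. $\square$

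## 4. Lower Bound for Randomized Algorithms

The problem constructed above depends on the choices of the algorithm, so random choices require a different argument. We call an instance of Algorithm 1 a *randomized proximal algorithm* if it has the following properties:

- Each $\psi$ is either $\frac\rho2\|z\|^2+y^Tz$ with $\rho\ge0$, or the indicator function of a point. This includes (1.2).
- Only $z$, $f_i(z)$ and $\nabla f_i(z)$ are reported.
- All choices are measurable functions of the earlier reports and a random seed.

The notation below is independent of that of Section 3. Let $d\ge100$ and $L=10^5d^2$. Fix an orthogonal projection $S$ of rank $d-1$ on $R^{2d}$, and a unit vector $b$ with $Sb=0$. For an orthogonal projection $P$, let $w_P$ be the minimizer of

$$J_P(w)=\frac L2\|Pw\|^2+\frac L2\|Sw\|^2+\frac32\|w\|^2-b^Tw .$$

Note that $1/(2L+3)\le\|w_P\|\le1/3$.

**Lemma 4.1** *Let $P$ be a uniformly random orthogonal projection of rank $d$. Suppose that a procedure successively chooses at most $d/25$ vectors $q$ and learns $Pq$ for each. Then the probability that one of these vectors lies in $B(w_P,1/L)$ is at most $1/2$.*

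**Proof** Let $\mathcal E$ be the event that $J_P(q)<-10^{-3}/d$ for some chosen $q$. This event is determined by the observations. We compare its probabilities when $P$ has rank $d$ and when it has rank $d+1$.

A coordinate of a uniform unit vector in $R^h$, $h\ge3$, has density at most $\sqrt{h/(2\pi)}$. Its absolute value is therefore at least $1/(10\sqrt h)$ with probability at least $9/10$.

If $P$ has rank $d$, then $\ker P\cap\ker S$ is a uniformly random line in the $(d+1)$-dimensional space $\ker S$. Let $u$ be a unit vector on this line. With probability at least $9/10$,

$$\min J_P\le-\frac{(b^Tu)^2}6\le-\frac1{600(d+1)}.$$

In that case any chosen $q\in B(w_P,1/L)$ causes $\mathcal E$, because $J_P(q)\le\min J_P+2/L$.

If $P$ has rank $d+1$, its range meets the $d$-dimensional space spanned by $b$ and the range of $S$ in a uniformly random line. With probability at least $9/10$, we can thus write $b=u+v$ with $Pu=u$, $Sv=v$ and $\|v\|^2\le\|u\|^2\le100d$. Then

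$$J_P\ge-\frac{\|u\|^2+\|v\|^2}{2L}\ge-\frac{10^{-3}}d$$

everywhere, and $\mathcal E$ cannot occur.

It now suffices to show that the two laws of the observations are within $1/5$ in total variation, since $1/10+1/5+1/10<1/2$. The span $H_j$ of the first $j$ vectors and their images is invariant under $P$, and $P$ is known on it. We may therefore assume that the next $q$ is a unit vector in $H_j^\perp$. Then, almost surely, $\dim H_j=2j$ and $P$ has rank $j$ on $H_j$.

Put $h=d-j$. By rotational invariance, the restriction of $P$ to $H_j^\perp$ is conditionally uniform, of rank $h$ or $h+1$ in the two cases. We have

$$Pq=\beta q+\sqrt{\beta(1-\beta)}\,q',$$

where $q'$ is a uniform unit vector orthogonal to $H_j$ and $q$, independent of $\beta$. The law of $\beta$ is $\mathrm{Beta}(\frac h2,\frac h2)$ in the first case and $\mathrm{Beta}(\frac{h+1}2,\frac{h-1}2)$ in the second. By the symmetry of the first law and the log-convexity of $\Gamma$, its Kullback–Leibler divergence from the second is

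$$\ln\frac{\Gamma(\frac{h+1}2)\Gamma(\frac{h-1}2)}{\Gamma(\frac h2)^2}\le\ln\frac h{h-1}\le\frac2d .$$

The total divergence is at most $2/25$, and Pinsker's inequality gives the bound $1/5$. $\square$

**Theorem 4.2** *There is an absolute constant $C$ with the following property. Let $m\ge2$ and $\nu\ge5\cdot10^4$. For every randomized proximal algorithm and every $k\ge0$, there is a problem in $\mathcal Q(n,m,\kappa)$, with $x^*\ne0$, on which*

$$\|x^k-x^*\|\ge\nu^{-C(1+k/\nu)}\|x^*\|$$

*with probability at least $1/2$.*

**Proof** Take $d=\lfloor\nu/500\rfloor$ and $f_3=\dots=f_m=0$. We may work in $R^{2d}$. Indeed, if the remaining variables enter $f_1$ and $f_2$ only through half their squared norm, the subproblems separate.

*Construction.* Choose a smooth radial function $\chi$ with values in $[0,1]$, equal to 1 on $B(1)$ and to 0 outside $B(2)$, whose gradient and Hessian have norms at most an absolute constant $C_0\ge1$. Let $H(t)=t^2/2$ for $0\le t\le1$ and $H(t)=t-1/2$ for $t>1$. Put $M=8C_0L$ and

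$$\Theta_P(w)=L\chi(w/M)H(\|Pw\|),\qquad U(w)=\chi(w/M)\,b^Tw .$$

These functions have Lipschitz gradients and vanish outside $B(2M)$. On $B(1)$ they equal $\frac L2\|Pw\|^2$ and $b^Tw$, respectively. The terms of their Hessians that contain derivatives of $\chi$ have total norm at most $4C_0L/M=1/2$. Hence, almost everywhere,

$$-\tfrac12I\preceq\nabla^2\Theta_P\preceq LP+\tfrac12I,\qquad\|\nabla^2U\|\le\tfrac12.\tag{4.1}$$

Write $g^{c,r}(x)=r^2g((x-c)/r)$. Let $P_0,P_1,\dots$ be independent uniform projections of rank $d$. Starting from $c_0=0$ and $r_0=1$, define

$$c_{\ell+1}=c_\ell+r_\ell w_{P_\ell},\qquad r_\ell'=\frac{r_\ell}{2ML},\qquad r_{\ell+1}=\frac{r_\ell'}{2M},\qquad B_\ell=B(c_{\ell+1},r_\ell/L).$$

Then $B(c_{\ell+1},2Mr_{\ell+1})\subset B_\ell\subset B(c_\ell,r_\ell)$. Begin with $f_1=\frac12\|x\|^2$ and $f_2=\frac12\|x\|^2+\frac L2\|Sx\|^2$. For $\ell=0,1,\dots$, perform two operations:

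(i) Add $\Theta_{P_\ell}^{c_\ell,r_\ell}$ to $f_1$ and subtract $U^{c_\ell,r_\ell}$ from $f_2$. Denote the results by $f_1^\ell$ and $f_2^\ell$.

(ii) Subtract $\Theta_{P_\ell}^{c_{\ell+1},r_\ell'}$ from $f_1$.

We claim that before operation (i) the Hessians of $f_1$ and $f_2$ on $B(c_\ell,2Mr_\ell)$ are $I$ and $I+LS$, and that $\nabla F(c_\ell)=0$. This is clear for $\ell=0$. If it holds for $\ell$, then after (i) the function $F$ equals $J_{P_\ell}^{c_\ell,r_\ell}$ plus a constant on $B(c_\ell,r_\ell)$, so $\nabla F(c_{\ell+1})=0$. Operation (ii) acts only in $B_\ell$. On $B(c_{\ell+1},2Mr_{\ell+1})$ it subtracts $\frac L2\|P_\ell(x-c_{\ell+1})\|^2$. This proves the claim for $\ell+1$.

By (4.1), both Hessians stay between $\frac12I$ and $(L+2)I$ throughout. The functions converge uniformly. Since $2L+4\le\kappa$, their limits define a problem in $\mathcal Q(n,m,\kappa)$. Its solution is $x^*=\lim c_\ell$, which lies in every $B(c_\ell,r_\ell)$. In particular $0<\|x^*\|\le1$.

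*Simulation.* Outside $B_\ell$ we have $f_i=f_i^\ell$. Thus the solution of a subproblem for $f_i$ lies outside $B_\ell$ exactly when the solution for $f_i^\ell$ does, and then the reports agree.

Suppose that $P_0,\dots,P_{\ell-1}$ are known. We show that a report for $f_i^\ell$ can be computed from one product with $P_\ell$. The function $f_2^\ell$ is known, and evaluation of $f_1^\ell$ at $z$ needs only $P_\ell(z-c_\ell)$.

In the remaining case, write $f_1^\ell=g+\Theta_{P_\ell}^{c_\ell,r_\ell}$ with $g$ known, and first solve the subproblem for $g$. If its solution is not in the interior of $B(c_\ell,2Mr_\ell)$, it also solves the subproblem for $f_1^\ell$. Otherwise the solution for $f_1^\ell$ lies in that interior, where $\nabla^2g=I$. After rescaling, it is then the unique minimizer of

$$\frac{\rho+1}2\|w\|^2-q^Tw+\Theta_{P_\ell}(w)$$

for a known vector $q$. This function is invariant under reflection in the span of $q$ and $P_\ell q$. The minimizer therefore lies in that span, on which $P_\ell$ is determined by $P_\ell q$.

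*Counting.* Fix the seed. List in order the iterates $x^j$ and the solutions reported by processors 1 and 2, so that $x^k$ is point number $3k+1$. Let $t_\ell$ be the number of the first point in $B_\ell$, possibly infinite, and put $t_{-1}=1$. The numbers $t_\ell$ are nondecreasing. Both $t_\ell$ and all reports before it are determined by $P_0,\dots,P_\ell$.

Put $N=\lfloor d/50\rfloor$ and condition on $P_0,\dots,P_{\ell-1}$. If $t_{\ell-1}$ is finite, we simulate $N$ points, starting with number $t_{\ell-1}$, using $f_1^\ell$ and $f_2^\ell$. For each point $z$ we also request the product of $P_\ell$ with $(z-c_\ell)/r_\ell$. This uses at most $2N\le d/25$ products. By Lemma 4.1,

$$t_\ell\ge t_{\ell-1}+N$$

with conditional probability at least $1/2$. If $t_{\ell-1}$ is infinite, this inequality holds trivially.

Let $s=\lceil(3k+1)/N\rceil$. The number of indices $\ell<2s$ satisfying the inequality stochastically dominates a binomial variable with parameters $2s$ and $1/2$. Hence $t_{2s-1}>3k+1$ with probability at least $1/2$. In that event $x^k\notin B_{2s-1}$, and so

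$$\|x^k-x^*\|\ge r_{2s-1}/L-r_{2s}\ge r_{2s}=(4M^2L)^{-2s}\ge\nu^{-C(1+k/\nu)}.$$

This holds for every seed. By Fubini's theorem, it holds with probability at least $1/2$ over the seed for some fixed choice of the projections. $\square$

## 5. Special Cases

Our first example is the minimum norm problem treated in [7, 8]:

$$\text{minimize}\quad\tfrac12\|x\|^2\quad\text{subject to}\quad x\in C_1\cap C_2.\tag{5.1}$$

A *projection algorithm* projects, at each iteration, one point of its choice onto each set. It may use the results in any way.

**Corollary 5.1** *Let $n\ge102$. For every deterministic projection algorithm there are closed convex sets $C_1,C_2\subset R^n$ with a common interior point, and a constant $\delta>0$, such that the solution $x^*$ of (5.1) satisfies*

$$\|x^k-x^*\|\ge\delta\exp\Big(-\frac{1700\,k}{n-2}\Big)\qquad\text{for all }k\ge0.$$

**Proof** We use the construction of Section 3 in dimension $n-2$, with $\kappa=(n-2)^2$. Every function $\varphi$ occurring there is touched by a candidate triple or by a limit of such triples. These triples are bounded in terms of $n$. By (3.1), there is therefore a constant $c$, depending only on $n$, such that all the functions $f=f_\varphi$ satisfy

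$$2(f+c)\ge1+\|\nabla f\|^2\quad\text{on}\quad B(4\sqrt T).$$

Then $g=\sqrt{2(f+c)}$ is convex on this ball, because $g''=f''/g-(f')^2/g^3\ge0$ almost everywhere along each segment. With a function $f$ for processor $i$ we associate the set

$$C_i(f)=\{(u,t_1,t_2)\in R^{n-2}\times R^2\mid\|u\|\le4\sqrt T,\ t_i\ge g(u)\}.$$

In Step 3 of Algorithm 2, answer with the projection $(z,t_1,t_2)$ onto $C_i(f_\varphi)$. In Lemma 3.4(c), use the first $n-2$ coordinates of the iterates. Lemmas 3.1–3.5 do not depend on how $z$ is obtained. The final $f_i$ agrees with $f_\varphi$ near $z$, so each answer is also the projection onto $C_i=C_i(f_i)$.

The two sets have a common interior point. For fixed $u$ in the ball, the least value of $\frac12\|(u,t_1,t_2)\|^2$ on their intersection is $F(u)+2c$. Hence the first $n-2$ coordinates of the solution of (5.1) minimize $F$, and the proof of (3.9) applies. $\square$

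Our second example is the minimization of a single function.

**Corollary 5.2** *Let $\nu=\min\{n,\sqrt\kappa\}\ge100$. Consider a deterministic algorithm that, at each iteration, chooses a point of $R^n$ and learns the germ of the objective there. Then (3.9) holds, with $x^*\ne0$, for some objective that is strongly convex with modulus 1 and has a $(\kappa+1)$-Lipschitz gradient.*

**Proof** Take $m=2$, and let both functions $\psi$ be the indicator function of the chosen point. The two reports determine the germ of $F$, so Theorem 3.6 applies. $\square$

Thus, for deterministic algorithms, the factor $\ln\nu$ in the bound of [11] can be removed.

Our hard functions have Lipschitz gradients but need not be twice differentiable at the solution. The results are therefore compatible with superlinear convergence under second-order regularity, and with finite termination on quadratic programs. They also depend on counting every subproblem, and do not cover processors that transmit global descriptions of their functions. We do not know whether the factor $\ln\nu$ lost in Theorem 4.2 reflects a real advantage of randomization.
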